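# Tight Bounds for Learning Tree Surrogates from Shapley Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading estimators of Shapley values and other probabilistic values fit a tree-based surrogate to randomly sampled coalitions. Their guarantees are conditional on the fit being good. We determine how hard it is to find a good fit when the value function is itself tree-based, with $n$ players and $\mathrm{poly}(n)$ leaves, and coalitions have uniformly random size. A single tree of any depth can be learned in time $n^{O(\sqrt{\log n})}$. This improves on the $n^{O(\log n)}$ bound of Ehrenfeucht and Haussler, which statistical query algorithms cannot beat under Banzhaf sampling. An ensemble of depth $d\ge\log^2 n$ can be learned in time $n^{O(\log d)}$. We prove statistical query lower bounds that match the first exponent, and match the second for all $d\le n^{1/(\log\log n)^2}$. They hold for every way of sampling that treats the players symmetrically. In this model, polynomial time is possible exactly when the depth is $O(\log n)$, and deep ensembles are strictly harder than deep trees.

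## 1 Introduction

Explanations of machine learning models are often built from *probabilistic values*. Given a value function $v:2^{[n]}\to\mathbb R$ and weights $p_\ell\ge0$ with $\sum_\ell\binom{n-1}{\ell}p_\ell=1$, player $i$ receives
$$\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,[v(S\cup\{i\})-v(S)].$$
Shapley values and Banzhaf values are the best-known cases. When $v$ is a black box, these sums must be estimated from a sample of coalitions.

The Regression MSR estimator of Witter, Liu and Musco [WLM25] draws coalitions from a distribution $\mathcal D$ and learns a surrogate $f\approx v$. It then corrects $\phi(f)$ with a Monte Carlo estimate of $\phi(v-f)$. Its error bound is proportional to the weighted residual
$$\sum_{S\subseteq[n]}[v(S)-f(S)]^2\;\frac{p_{|S|}^2\big(1-\frac{|S|}n\big)+p_{|S|-1}^2\frac{|S|}n}{\mathcal D(S)}.\tag{1}$$
Tree-based surrogates make the method very accurate in practice, and later estimators rely on them too [FBK+26, TBW+26]. The analysis leaves open how much work is needed to make (1) small. We study this question in its most favorable case, where $v$ is itself tree-based. This is also the setting of the larger experiments in [WLM25].

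### 1.1 Efficiently Learning the Surrogate

A *tree* tests whether players belong to $S$, never repeats a test on a path, and has leaf values in $[-1,1]$. An *ensemble* is a sum of trees. We write $s$ for the total number of leaves and $d$ for the maximum depth. Interventional feature attribution with one baseline turns a tree-based model into a value function of this form, without increasing $s$ or $d$.

From now on, $\mathcal D$ is the *Shapley sampling* distribution. It picks a uniform size in $\{0,\dots,n\}$ and then a uniform coalition of that size. Apart from $\emptyset$ and $[n]$, this is the distribution of Leverage SHAP [MW25]. If $\mu_q$ includes each player independently with probability $q$, then $\mathcal D=\int_0^1\mu_q\,dq$. We call $q$ the *bias*.

Every distribution that depends only on $|S|$ is pointwise at most $(n+1)\mathcal D$, so $\mathcal D$ can simulate it by rejection sampling. Conversely, such a distribution can simulate $\mathcal D$ if it gives each size probability $1/\mathrm{poly}(n)$. Up to polynomial factors, $\mathcal D$ is therefore the most informative symmetric way to sample.

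We call $f$ *$\epsilon$-accurate* if the mean of $(v-f)^2$ over the coalitions of each size is at most $\epsilon$. This is the notion that (1) requires. With $\omega_\ell=\binom{n-1}\ell p_\ell$, size $\ell$ has total weight $(n+1)\big(\omega_\ell^2\frac n{n-\ell}+\omega_{\ell-1}^2\frac n\ell\big)$ in (1), omitting terms with $\omega_{-1}$ or $\omega_n$. So an $\epsilon$-accurate $f$ makes (1) at most $2n(n+1)\epsilon$ for all probabilistic values at once. In the other direction, for Shapley weights, (1) is at least $\mathbb E_{\mathcal D}(v-f)^2$.

**The Parity Barrier.** Ehrenfeucht and Haussler [EH89] learn a tree from random examples in time $n^{O(\log s)}$ under any distribution. The standard evidence that this is hard to improve comes from the *statistical query* (SQ) model [Kea98]. There, a learner submits a function $\Phi(S,y)\in[-1,1]$ and receives $\mathbb E\,\Phi(S,v(S))$ up to a tolerance $\pm\tau$. The split scores of gradient boosting are built from averages of this kind. The cost of a learner is the larger of its query count and $1/\tau$. Under Banzhaf sampling $\mu_{1/2}$, parities of $\log n$ players already cost $n^{\Omega(\log n)}$ [BFJ+94].

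**Beyond a Single Bias.** Trees can be learned in polynomial time if the learner chooses its inputs [KM93], or if each player has its own randomly perturbed bias [KST09]. Neither applies to samples from $\mathcal D$. Arpe and Mossel [AM08] showed that examples from several distributions $\mu_q$ help for functions of few players, and asked whether decision trees can be learned efficiently from several distributions. Related gains for parities and functions of few players appear in [MAC+26].

The closest result is due to Kalai, Samorodnitsky and Teng [KST09]. They learn Boolean trees of depth $O(\log n)$ in polynomial time when $q$ is uniform on an interval around $1/2$. The cost is exponential in the depth. To our knowledge, $n^{O(\log n)}$ remained the best bound under $\mathcal D$ for polynomial-size trees, and no superpolynomial lower bound was known.

### 1.2 Our Contributions

We give a learning method, *Sparse Lift*, and lower bounds that match it. Table 1 summarizes the results.

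| Depth $d$ | Single tree | Ensemble | Prior bound for a Boolean tree |
|---|---|---|---|
| $O(\log n)$ | polynomial | polynomial | polynomial [KST09] |
| $\omega(\log n)$ | superpolynomial | superpolynomial | no lower bound |
| $\log^2n\le d\le2^{\sqrt{\log n}}$ | $n^{\Theta(\log d)}$ | $n^{\Theta(\log d)}$ | $n^{O(\log n)}$ [EH89] |
| unrestricted | $n^{\Theta(\sqrt{\log n})}$ | $n^{\tilde\Theta(\log n)}$ | $n^{O(\log n)}$ [EH89] |

*Table 1: Cost of learning a $1/\mathrm{poly}(n)$-accurate surrogate from $\mathcal D$ when $s=\mathrm{poly}(n)$. Upper bounds hold for both running time and SQ cost. Lower bounds are for SQ cost. The tilde hides a factor $(\log\log n)^2$.*

The main result is the $n^{\Theta(\sqrt{\log n})}$ bound for a single tree. The speedup comes from coalitions that contain, or omit, only a $2^{-\Theta(\sqrt{\log n})}$ fraction of the players. Extreme sizes are necessary: if the bias stays in $[1/3,2/3]$, the cost returns to $n^{\Omega(\log n/\log\log n)}$. Our lower bounds also give a negative answer, for SQ learners with access to the distributions $\mu_q$, to the decision tree question of [AM08].

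## 2 Sparse Lift

Logarithms are base two, and $\mathbb E_q$ denotes expectation under $\mu_q$. Let $N=2^L$ be the smallest power of two that is at least $n+1$, $s$, $1/\epsilon$ and a large absolute constant. For $V\subseteq[n]$, define the discrete derivative and the biased character
$$\partial_Vg(S)=\sum_{B\subseteq V}(-1)^{|V\setminus B|}g\big((S\setminus V)\cup B\big),\qquad \chi_V^q(S)=\prod_{i\in V}\frac{\mathbb 1[i\in S]-q}{\sqrt{q(1-q)}}.$$
The characters are orthonormal under $\mu_q$, and
$$\hat g_q(V):=\mathbb E_q[g\chi_V^q]=(q(1-q))^{|V|/2}\,\mathbb E_q[\partial_Vg].\tag2$$

Sparse Lift has three stages, shown in Algorithm 1. First, a *base learner* fits $v$ to very high accuracy at a small bias $q_0$. Second, we search the fitted model for interactions. This step is possible because the model, unlike $v$, can be evaluated on coalitions of our choice. Third, we regress on those interactions at every other size. Growing sets by testing their derivatives follows the local query algorithms of [AFK13].

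> **Algorithm 1: Sparse Lift**
>
> **Input:** samples from $\mathcal D$, a bias $q_0$, a base learner, and the threshold $\beta=q_0^{C_0L}$, where $C_0$ is an absolute constant.
>
> 1. Run the base learner at bias $q_0$. Clip its output to $[-N,N]$ and call it $h$.
> 2. Set $\mathcal V\gets\{\emptyset\}$. For $j=1,\dots,5L$, consider each $V$ of size $j$ that extends a member of $\mathcal V$ by one player. Estimate $\mathbb E_{q_0}|\partial_Vh|$ to within $\beta/8$. Add $V$ to $\mathcal V$ if the estimate is at least $\beta/2$.
> 3. For each size $\ell\le n/2$, let $q=\ell/n$. If $q\le q_0$, let $f_\ell$ be the base learner's output at bias $q$. Otherwise let $f_\ell=\sum_{V\in\mathcal V}c_V\chi_V^q$, where $c_V$ estimates $\hat v_q(V)$ to within $N^{-2}|\mathcal V|^{-1/2}$.
> 4. Handle sizes $\ell>n/2$ by applying steps 1–3 to $S\mapsto v([n]\setminus S)$.
> 5. **Return** $f(S)=f_{|S|}(S)$.

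**Theorem 1 (Single-Tree Guarantee).** *Let $v$ be a tree with at most $s$ leaves and arbitrary depth. From independent samples $(S,v(S))$ with $S\sim\mathcal D$, an $\epsilon$-accurate $f$ can be found with probability $1-\delta$ in time $N^{O(\sqrt{\log N})}\log(1/\delta)$.*

**Theorem 2 (Ensemble Guarantee).** *Let $v$ be an ensemble with at most $s$ leaves and depth at most $d$. The same conclusion holds in time*
$$\min\big\{N^{O(\log(d+\log N))},\ \mathrm{poly}(N,2^d)\big\}\log(1/\delta).$$

In both theorems, $f$ can be evaluated within the stated time. The algorithms use only statistical queries, and their SQ cost obeys the same bounds. The theorems follow from a common reduction, proved in Appendix A.

**Proposition 3 (Lifting Guarantee).** *Let $v$ be an ensemble with at most $N$ leaves, and let $q_0\le1/L$. Suppose that, for each integer constant $C\ge2$ and each $q\le q_0$, the base learner finds in time $q_0^{-O(L)}$ an $h$ with $\mathbb E_q(v-h)^2\le q_0^{CL}$ that can be evaluated in that time. Then Algorithm 1 returns an $\epsilon$-accurate $f$ in time $q_0^{-O(L)}$.*

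The heart of the proof is that an interaction that matters at any bias up to $1/2$ remains visible at $q_0$. This holds however much the leaves cancel each other.

**Single Trees.** We take $q_0=2^{-\sqrt L}$. Every tree has a leaf that requires only $O(\sqrt L)$ players to be present and far fewer than $1/q_0$ to be absent. We enumerate the present players and find the absent ones greedily. Greedy mistakes are repaired by a recursion whose branching grows much more slowly than its probability mass shrinks. Appendix B gives the details.

**Ensembles.** We take $q_0=(d+L)^{-3}$. At this bias only interactions of order $O(L)$ matter, and we locate them through the squared residual. Appendix C gives the details.

## 3 Lower Bounds

Call a class *$k$-hard* under a distribution $\mathcal M$ if the following holds. Take any randomized, adaptive learner that makes at most $n^{k/8}$ queries of tolerance $n^{-k/8}$ under $\mathcal M$. Then for some $v$ in the class and some valid oracle, its output satisfies $\mathbb E_{\mathcal M}(v-f)^2>1/4$ with probability at least $2/3$.

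**Theorem 4 (Hardness of Learning Surrogates).** *There is a constant $c>0$ such that the following hold for all large $n$ and all integers $k\ge1$.*

*(a) Trees with at most $n$ leaves and depth at most $d$ are $k$-hard under $\mathcal D$ if*
$$k\le\min\Big\{\tfrac12\log\tfrac d{\log n},\ \tfrac13\sqrt{\log n}\Big\}.$$

*(b) For $d\ge\log^2n$, ensembles with at most $n$ leaves and depth at most $d$ are $k$-hard under $\mathcal D$ if*
$$k\le c\min\Big\{\log d,\ \frac{\log n}{(\log\log n)^2}\Big\}.$$

*(c) Trees with at most $n$ leaves are $k$-hard under every mixture of $\{\mu_q:q\in[1/3,2/3]\}$ if $k\le\log n/(5\log\log n)$.*

A query under any symmetric distribution is a query under $\mathcal D$ with tolerance smaller by a factor $n+1$. Up to this factor, (a) and (b) also apply to learners that choose a new symmetric distribution for each query.

The hard functions multiply $k$ *extractors*, each placed on a hidden block of players. An extractor turns coins of unknown bias into a nearly fair sign, so the product behaves like a parity at many biases at once. Extractors fail when $q$ is very close to $0$ or $1$. We therefore multiply by a *guard* that almost always vanishes there.

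In a single tree, $k$ extractors that work down to bias $2^{-k}$ take about $2^{\Theta(k^2)}$ leaves. This is the source of $\sqrt{\log n}$. An ensemble can subtract leaves from one another, which permits a much smaller extractor. Appendix D contains the proof.

## Limitations and Broader Impacts

Our results concern the learning step. The learners use as many samples as time steps, so they do not estimate probabilistic values to inverse-polynomial accuracy faster than plain Monte Carlo. Their constants are large, and we report no experiments. The output $f$ need not be a tree, although $\phi(f)$ can be estimated without bias and without further calls to $v$.

The upper bounds assume that $v$ is exactly tree-based. The lower bounds apply only to SQ learners. The exponents do not match for all depths between $\log n$ and $\log^2n$, and they differ by a factor $(\log\log n)^2$ for the deepest ensembles. The work is theoretical, and we foresee no direct negative impacts.

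## A Proof of the Lifting Guarantee

**Conventions.** If $|\Phi|\le B$, one query under $\mathcal D$ of tolerance $\eta/(B(n+1))$ gives $\mathbb E_q\Phi(S,v(S))$ to within $\eta$. By Hoeffding's inequality, each of $Q$ queries of tolerance $\tau$ can be answered from $O(\tau^{-2}\log(Q/\delta))$ fresh samples. The Monte Carlo estimates in step 2 are handled the same way. We therefore assume throughout that every estimate has its stated accuracy.

For disjoint $A,Z\subseteq[n]$, the *subcube* $(A,Z)$ consists of the coalitions with $A\subseteq S$ and $Z\cap S=\emptyset$. An *$N$-sum* is a combination of at most $N$ subcube indicators with coefficients in $[-1,1]$. Our $v$ is an $N$-sum.

The derivative $\partial_V$ annihilates the indicator of $(A,Z)$ unless $V\subseteq A\cup Z$. In that case it gives plus or minus the indicator of $(A\setminus V,Z\setminus V)$. So $\partial_Vv$ is also an $N$-sum.

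Write $I_q(V)=\mathbb E_q|\partial_Vv|$. By (2), $|\hat v_q(V)|\le I_q(V)$.

**Lemma 5.** *For $0<q\le1/2$:*

1. *$\mathbb E_q|\partial_Vg|\le q^{-|V|}\,\mathbb E_q|g|$ for every function $g$.*
2. *$\sum_Vq^{|V|}I_q(V)\le N$.*
3. *$\sum_{|V|>5L}\hat v_q(V)^2\le N^{-3}$.*

*Proof.* The first claim holds because each possible value of $S\cap V$ has probability at least $q^{|V|}$.

For the second, the subcube $(A,Z)$ contributes at most
$$\sum_{V\subseteq A\cup Z}q^{|V|}q^{|A\setminus V|}(1-q)^{|Z\setminus V|}=(2q)^{|A|}\le1.$$

For the third, the indicator $g$ of $(A,Z)$ satisfies
$$\sum_V2^{|V|}\hat g_q(V)^2=\big(q^2+2q(1-q)\big)^{|A|}\big((1-q)^2+2q(1-q)\big)^{|Z|}\le1.$$
Its part above degree $5L$ thus has norm at most $N^{-5/2}$. Summing over $N$ subcubes and squaring gives the claim. ∎

The next lemma is a version of an inequality of Lovett and Zhang [LZ15]. We include a proof.

**Lemma 6.** *Let $\mathcal Z$ be a family of at most $2^k$ sets, each of size at most $w$, where $w\ge1$. Give them real weights $c_Z$. If $|\sum_{Z\supseteq U}c_Z|\le\eta$ for all $U$ with $|U|\le k$, then $\sum_Z|c_Z|\le(28w)^k\eta$.*

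*Proof.* A *cell of codimension $j$* is a subfamily obtained by prescribing the membership of $j$ elements. By inclusion–exclusion, the total weight of a cell of codimension at most $k$ has magnitude at most $\eta'=2^k\eta$.

We show by induction on $i\le k$ that every cell $\mathcal C$ with codimension at most $k-i$ and $|\mathcal C|\le2^i$ satisfies
$$\sum_{Z\in\mathcal C}|c_Z|\le(7w)^i|\mathcal C|\eta'.$$
This is immediate if $i=0$ or $\mathcal C$ is empty.

Otherwise, let $Z^*$ contain the elements that lie in more than half the members of $\mathcal C$. Then $|Z^*|\le2w$. For each element $e$, the members that disagree with $Z^*$ on $e$ form a cell $\mathcal C_e$ of size at most $|\mathcal C|/2$. Each member lies in at most $3w$ of these cells, and each member other than $Z^*$ lies in at least one. By induction,
$$\sum_{Z\in\mathcal C\setminus\{Z^*\}}|c_Z|\le3w(7w)^{i-1}|\mathcal C|\eta'.$$
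If $Z^*\in\mathcal C$, then $|c_{Z^*}|$ is at most this sum plus $\eta'$. Adding the two bounds completes the induction. The lemma is the case $i=k$, $\mathcal C=\mathcal Z$. ∎

**Lemma 7 (Transfer Between Biases).** *Let $g$ be an $N$-sum, let $0<q_0\le q\le1/2$, and let $a\ge L$ be an integer. Then*
$$\mathbb E_q|g|\le(a/q_0)^{O(a)}\,\mathbb E_{q_0}|g|+N^2q^a.$$

*Proof.* Couple $X\sim\mu_{q_0}$ and $Y\sim\mu_q$ so that $X\subseteq Y$. Put $b=\lceil a/q_0^2\rceil$ and $w=a+b$. Call a subcube $(A,Z)$ of $g$ *short* if $|A|\le a$ and $|Z|\le b$. Let $\mathcal U$ consist of the sets of size at most $2a$ that lie inside $A\cup Z$ for some short subcube. This family does not depend on $X$ or $Y$, and $|\mathcal U|\le N(w+1)^{2a}$.

A subcube meets the interval $\{S:X\subseteq S\subseteq Y\}$ only if $A\subseteq Y$ and $Z\cap X=\emptyset$. If it is not short, this has probability at most $\max\{q^a,(1-q_0)^b\}\le q^a$. So with probability at least $1-Nq^a$, only short subcubes meet the interval. Assume this event.

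Write each condition "$i$ is present" as one minus "$i$ is absent". For $W\subseteq Y\setminus X$, this gives
$$g(X\cup W)=\sum_{Z'\in\mathcal Z}c_{Z'}\,\mathbb 1[Z'\cap W=\emptyset].$$
Here $|\mathcal Z|\le N2^a\le2^{2a}$. Each $Z'$ is contained in $Y\setminus X$, and also in $A\cup Z$ for some short subcube.

For $U\subseteq Y\setminus X$ we have $\partial_Ug(X)=(-1)^{|U|}\sum_{Z'\supseteq U}c_{Z'}$. Among sets $U$ of size at most $2a$, the sum $\sum_{Z'\supseteq U}c_{Z'}$ is empty unless $U\in\mathcal U$ and $U\subseteq Y\setminus X$. Lemma 6 therefore gives
$$|g(Y)|\le\sum_{Z'}|c_{Z'}|\le(28w)^{2a}\sum_{U\in\mathcal U}|\partial_Ug(X)|.$$

Off the event, we use $|g(Y)|\le N$. Taking expectations and applying Lemma 5(1),
$$\mathbb E_q|g|\le N\big(28w(w+1)/q_0\big)^{2a}\,\mathbb E_{q_0}|g|+N^2q^a.\qquad∎$$

*Proof of Proposition 3.* Fix $q\in(q_0,1/2]$. Call $V$ *important* if $|V|\le5L$ and $|\hat v_q(V)|\ge q^{9L}$. By Lemma 5 and $q^L\le1/N$, the other coefficients have total squared mass at most
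$$N^{-3}+q^{9L}\sum_{|V|\le5L}I_q(V)\le N^{-3}+Nq^{4L}\le2N^{-3}.\tag3$$

If $V'$ is a subset of an important set, Lemma 5(1) gives $I_q(V')\ge q^{14L}$. Apply Lemma 7 to $\partial_{V'}v$ with $a=17L$. The additive term is at most $q^{15L}\le q^{14L}/2$. Since $q\ge q_0$ and $L\le1/q_0$, there is an absolute integer constant $C_0$ with
$$I_{q_0}(V')\ge q_0^{C_0L}=\beta.$$

Run the base learner with $C=2C_0+12$. Clipping does not increase its error, so $\mathbb E_{q_0}|v-h|\le q_0^{5L}\beta/8$. By Lemma 5(1), each estimate in step 2 is within $\beta/4$ of $I_{q_0}(V)$. This has two consequences.

- All subsets of important sets pass the test, so $\mathcal V$ contains every important set.
- Every set that passes has $I_{q_0}(V)\ge\beta/4$. By Lemma 5(2), $|\mathcal V|\le1+4Nq_0^{-5L}/\beta=q_0^{-O(L)}$.

Every quantity averaged in steps 2 and 3 has magnitude $q_0^{-O(L)}$, so the running time is $q_0^{-O(L)}$.

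By (3) and Parseval's identity, $\mathbb E_q(v-f_\ell)^2\le2N^{-3}+N^{-4}\le N^{-2}$ when $q=\ell/n>q_0$. The base learner gives the same bound when $q\le q_0$. Size $\ell$ is the most likely size under $\mu_{\ell/n}$, so it has probability at least $1/(n+1)$. The error at that size is thus at most $(n+1)N^{-2}\le\epsilon$. Finally, complementation preserves $\mathcal D$, $s$ and $d$, which handles $\ell>n/2$. ∎

## B Learning a Single Tree from Small Coalitions

We prove Theorem 1 by giving a base learner for $q_0=2^{-\sqrt L}$. This suffices because $q_0\le1/L$ and $q_0^{-O(L)}=N^{O(\sqrt L)}$. Removing leaves one at a time to form a decision list follows [EH89, Blu92], and greedy selection of literals follows [Hau88]. The new ingredient is the recursive repair.

Fix $C$ and $q\le q_0$, and set
$$k=\lfloor4\sqrt L\rfloor,\qquad t=\lceil2^{\sqrt L/4}\rceil,\qquad t_0=(k+1)t,$$
$$\gamma=q_0^{CL}/5,\qquad D=(4C+12)L,\qquad\tau=q_0^D,\qquad t_1=\lceil t_0\ln(1/\tau)\rceil.$$
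For large $N$ we have $t_1\le q_0^{-1/2}$. Round the values of $v$ toward zero to multiples of $\gamma$. The result $\bar v$ is computed by the same tree, with labels in a known set $\Gamma$ of size at most $3/\gamma$.

**Lemma 8.** *Every tree with at most $N$ leaves has a leaf $(A,Z)$ with $|A|\le k$ and $|Z|\le t_0$.*

*Proof.* From the current node, follow up to $t$ "absent" edges, and stop if this reaches a leaf. Otherwise, $t$ disjoint subtrees hang off this path by "present" edges. Move to the smallest and repeat. Each move divides the number of leaves by at least $t$, so there are at most $L/\log t\le4\sqrt L$ moves. ∎

The learner builds an ordered list of rules "if $S\in(U,Z)$, output $y$", and predicts with the first rule that applies. Let $R\subseteq2^{[n]}$ be the set of coalitions to which no rule applies yet. All probabilities below are estimated to within $\tau/t_0$.

> **Algorithm 2: Recursive Covering**
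>
> **Main:** Repeat $N$ times: for every $A$ with $|A|\le k$ and every $y\in\Gamma$, call Cover$(A,y)$.
>
> **Cover$(U,y)$:**
> 1. If $|U|=D$, append the rule $(U,\emptyset)\to y$ and return.
> 2. Define $\mathrm{Bad}(Z)=\{S\in R\cap(U,Z):\bar v(S)\ne y\}$. Start with $Z=\emptyset$. Repeat $t_1$ times: add to $Z$ a player $i\notin U$, if there is one, that minimizes the estimate of $\mu_q(\mathrm{Bad}(Z\cup\{i\}))$.
> 3. If the estimate of $\mu_q(\mathrm{Bad}(Z))$ exceeds $4\tau$, return.
> 4. Append the rule $(U,Z)\to y$. For each $i\in Z$, call Cover$(U\cup\{i\},y)$.

**Lemma 9.** *Suppose $|A|\le k$, $|Z^*|\le t_0$, and $\bar v=y$ on $R\cap(A,Z^*)$. After Cover$(A,y)$, the set $R\cap(A,Z^*)$ is empty.*

*Proof.* Fix $S\in(A,Z^*)$. Consider any call Cover$(U,y)$ with $A\subseteq U\subseteq S$ and $|U|<D$. The set $Z^*$ is disjoint from $U$. Because $R$ only shrinks, $Z^*$ meets every member of $\mathrm{Bad}(\emptyset)$.

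Let $m_j$ be the mass of the bad set after $j$ greedy steps. If $m_j>0$, some player of $Z^*$ removes at least a $1/t_0$ fraction of it. Allowing for estimation error,
$$m_{j+1}\le(1-1/t_0)m_j+2\tau/t_0.$$
Hence $m_{t_1}\le e^{-t_1/t_0}+2\tau\le3\tau$, and the call reaches step 4.

Either the new rule applies to $S$, or $S$ contains some $i\in Z$. In the second case there is a further call with $U\cup\{i\}\subseteq S$. If this continues until $|U|=D$, the rule in step 1 applies to $S$. ∎

*Proof of Theorem 1.* Suppose $R\ne\emptyset$ at the start of a pass of the main loop. Delete the subtrees that $R$ does not reach, and splice out every node left with one child. The pruned tree sends each $S\in R$ to its original leaf.

Let $(A,Z^*)$ be the leaf of the pruned tree given by Lemma 8. Then $R\cap(A,Z^*)$ is exactly the part of $R$ in one original leaf, so $\bar v$ is constant on it. By Lemma 9, the pass removes all of it. Each pass thus lowers the number of leaves that meet $R$, and after $N$ passes $R=\emptyset$.

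A call from the main loop generates at most $2t_1^D\le2\tau^{-1/2}$ calls in total. The number of calls, and hence of rules, is at most $H\tau^{-1/2}$, where
$$H=2N\cdot N^k\cdot3/\gamma\le q_0^{-(C+5)L}.$$
A rule from step 1 mislabels mass at most $q^D\le\tau$. A rule from step 4 mislabels mass at most $5\tau$. So the final list $h$ differs from $\bar v$ with probability at most
$$5H\sqrt\tau\le5q_0^{(C+1)L}\le\gamma.$$
Therefore $\mathbb E_q(v-h)^2\le\gamma^2+4\gamma\le q_0^{CL}$. The running time is $\mathrm{poly}(N,H,1/\tau)=q_0^{-O(L)}$, and Proposition 3 completes the proof. ∎

## C Learning an Ensemble from Small Coalitions

We now prove Theorem 2. Interpolating in the bias and searching the squared residual are ideas from [AM08, KST09]; see also [APVZ14]. We use a signed averaging argument, so the leaf values need not be integers or bounded away from zero.

Replace $d$ by $d+L$ and put $q_0=d^{-3}$. Given $C$, set
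$$D=(3C+2)L,\qquad K=d^{3D},\qquad\theta=d^{-5D},\qquad\eta=\theta/4.$$

**Dividends.** Every function has a unique expansion $g(S)=\sum_{T\subseteq S}g_T$. We call $g_T$ a *dividend* of order $|T|$. Define
$$M_j(g,U)=\sum_{T\supseteq U,\ |T|=j}g_T.$$

Our hypothesis $h$ will have dividends of order at most $D$. Its residual $r=v-h$ will always satisfy $|r_T|\le|v_T|$ for all $T$.

A leaf indicator has at most $d^j$ nonzero dividends of order $j$, each equal to $\pm1$. Also, $(r^2)_T=\sum_{A\cup B=T}r_Ar_B$. So for $g\in\{v,r^2\}$, both the number and the total magnitude of the nonzero dividends of order at most $j$ are bounded by
$$(2Nd^j)^2\le d^{L+2j}.\tag4$$
For $j\le D$ this is at most $K$. Moreover, $|g|\le d^{O(D)}$ everywhere.

**Lemma 10.** *For $g\in\{v,r^2\}$ and $|U|\le j\le D$, we can estimate $M_j(g,U)$ to within $\eta$ in time $d^{O(D)}$.*

*Proof.* By (2), we can estimate values of
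$$P(q)=\mathbb E_q[\partial_Ug]=\sum_{l\ge|U|}M_l(g,U)\,q^{l-|U|}.$$
Let $\kappa=d^{-c'}$ for a large constant $c'$. Evaluate $P(\kappa x)$ at $x=1,\dots,2D+1$, noting that $2D+1\le d^2$ for large $N$. By (4), the terms with $l>2D$ contribute at most $d^{O(D)}\kappa^{2D-|U|}$ at each point.

The remaining terms form a polynomial in $x$ of degree at most $2D$. Lagrange interpolation recovers its coefficients and amplifies errors by at most $(2D+3)!=d^{O(D)}$. Divide the coefficient of $x^{j-|U|}$ by $\kappa^{j-|U|}$. The truncation error is then $d^{O(D)}\kappa^D$, where the implied constant does not depend on $c'$. This is at most $\eta/2$ for large $c'$. Queries of tolerance $d^{-O(D)}$ keep the estimation error below $\eta/2$ as well. ∎

> **Algorithm 3: Residual Search**
>
> Start with $h=0$. Repeat the following round until it leaves $h$ unchanged.
> 1. Put $g=(v-h)^2$. For each $j\le D$, grow sets from $\emptyset$ one player at a time, up to size $j$. Keep and extend $U$ only if the estimate of $M_j(g,U)$ is at least $\theta/2$.
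> 2. For each subset $A$ of a kept set with $h_A=0$, estimate $v_A=M_{|A|}(v,A)$. If the estimate has magnitude at least $2\eta$, set $h_A$ equal to it.

*Proof of Theorem 2.* When $h_A$ is set, $|r_A|\le\eta\le|v_A|$, so the invariant holds. Each round but the last sets a new nonzero dividend of $v$, so there are at most $K+1$ rounds. Every kept set lies inside a nonzero dividend of $g$ of order at most $D$, so there are at most $2^DK$ of them. The total time is $d^{O(D)}=q_0^{-O(L)}$.

We claim that $M_j(g,\emptyset)\le K\theta$ for all $j\le D$ at termination. Suppose this fails for some $j$. Let $\nu(U)$ count the nonzero dividends $g_T$ with $T\supseteq U$ and $|T|=j$, and put $F(U)=M_j(g,U)-\theta\nu(U)$. Then $F(\emptyset)>0$, and double counting gives
$$\sum_{i\notin U}F(U\cup\{i\})=(j-|U|)F(U).$$
So there is a chain $\emptyset=U_0\subset\dots\subset U_j=T$ along which $F>0$. Positivity forces $\nu(U_i)\ge1$, and hence $M_j(g,U_i)>\theta$. The whole chain is therefore kept, and $g_T>\theta$.

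The dividend $g_T$ is a sum of $3^j$ products $r_Ar_B$ with $A,B\subseteq T$. So some $A\subseteq T$ has $|r_A|>\sqrt{\theta/3^D}\ge\theta>3\eta$. Its coefficient $h_A$ has not been set, and step 2 would set it. This contradiction proves the claim.

For every $q\le q_0$, the claim and (4) give
$$\mathbb E_q(v-h)^2=\sum_jM_j(g,\emptyset)q^j\le(D+1)K\theta+\sum_{j>D}d^{L-j}\le2d^{L-D}\le q_0^{CL}.$$
Proposition 3 now gives the first running time.

For the second, keep the original $d\ge1$. Run Algorithm 3 with $D=2d$, $K=N^24^d$, $\theta=N^{-4}36^{-d}$ and $\eta=\theta/4$. Now $g$ has at most $K$ nonzero dividends, all of order at most $D$, and $|g|\le K$.

In Lemma 10, $P$ then has degree at most $D$, so we can interpolate at $D+1$ equally spaced points of $[1/3,2/3]$. The Lagrange denominators are at least $(3D)^{-D}i!(D-i)!\ge(6e)^{-D}$, so errors grow by only $2^{O(d)}$. The running time is $\mathrm{poly}(N,2^d)$.

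The same claim gives $\mathbb E_q(v-h)^2\le(D+1)K\theta\le N^{-2}$ for every $q\in[0,1]$. Conditioning on size as in Appendix A shows that $h$ is $\epsilon$-accurate. ∎

## D Proof of the Lower Bounds

In this appendix, $L=\log n$ and $\bar q=\min\{q,1-q\}$.

Let $G$ be a $\{0,1\}$-valued function of a set $B_0$ of at most $L$ players. Let $\xi$ be a $\{\pm1\}$-valued function of $t\le n^{1/10}$ players. Choose $M\ge n^{4/5}$ disjoint blocks of $t$ players outside $B_0$, and let $\xi^{(i)}$ be $\xi$ applied to block $i$. For $J\subseteq[M]$ with $|J|=k$, define
$$v_J=G\prod_{i\in J}\xi^{(i)}.$$
The following criterion adapts the orthogonality argument of [BFJ+94].

**Lemma 11.** *Let $\mathcal M$ be a mixture of $\{\mu_q:q\in I\}$, and let $1\le k\le L$. Suppose $\mathbb E_{\mathcal M}G\ge1/3$ and*
$$\Delta:=\sup_{q\in I}\ \mathbb E_q[G]\cdot|\mathbb E_q\xi|\le n^{-k/7}.$$
*Then $\{v_J\}$ is $k$-hard under $\mathcal M$ for large $n$.*

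*Proof.* Put $\tau=n^{-k/8}$. On the joint space of $(q,S)$, define
$$\psi_J=G\prod_{i\in J}(\xi^{(i)}-\mathbb E_q\xi).$$
Given $q$, the factors are independent. So the $\psi_J$ are orthogonal and have norm at most $1$. Replacing one factor at a time gives $\mathbb E|v_J-\psi_J|\le k\Delta\le\tau/2$. By Bessel's inequality, any function $\Phi_1(S)\in[-1,1]$ has $|\mathbb E[\Phi_1v_J]|>\tau$ for at most $4/\tau^2$ sets $J$. Call these sets *exceptional* for $\Phi_1$.

The label is $0$ where $G=0$ and $\pm1$ elsewhere. So every query satisfies $\Phi(S,v_J(S))=\Phi_0(S)+\Phi_1(S)v_J(S)$, where $|\Phi_1|\le1$ and neither $\Phi_0$ nor $\Phi_1$ depends on $J$. Let the oracle answer $\mathbb E\Phi_0$ whenever this is valid, and answer truthfully otherwise.

Fix the learner's randomness, and consider the run in which every answer is $\mathbb E\Phi_0$. Clip its output $f$ to $[-1,1]$, which cannot increase the error. At most $4(n^{k/8}+1)n^{k/4}$ sets are exceptional for a query of this run or for $f$. This is less than a third of the $\binom Mk\ge n^{3k/4}$ choices of $J$.

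For every other $J$, the learner follows this run, and
$$\mathbb E(v_J-f)^2\ge\mathbb EG-2\,\mathbb E[fv_J]\ge1/3-2\tau>1/4.$$
Averaging over the randomness gives one $J$ on which the learner fails with probability at least $2/3$. ∎

**A Tree Extractor.** We use a coin-tossing scheme in the style of Hoeffding and Simons [HS70]. Grow a tree that reads players $1,\dots,t$ in order. The *weight* of a node is the number of present players on its path. At each depth we keep at most one open node of each weight.

After the next player is read, each weight occurs at most twice among the children. If it occurs twice, turn those two children into leaves labeled $+1$ and $-1$. Label the nodes still open at depth $t$ with $+1$.

The tree has at most $t(t+1)/2+1\le t^2$ leaves for $t\ge2$. Paired leaves have equal probability under every $\mu_q$, and at most $t+1$ leaves are unpaired. Hence
$$|\mathbb E_q\xi|\le(t+1)e^{-\bar qt}.\tag5$$

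**The Guard.** Let $a=\lfloor L/6\rfloor$ and $|B_0|=3a$, and define $G(S)=\mathbb 1[a\le|S\cap B_0|\le2a]$. A tree with $8^a\le\sqrt n$ leaves computes $G$. Under $\mathcal D$, the count $|S\cap B_0|$ is uniform on $\{0,\dots,3a\}$, so $\mathbb E_{\mathcal D}G\ge1/3$. The guard needs $a$ present and $a$ absent players, so a union bound gives
$$\mathbb E_qG\le(8\bar q)^a.\tag6$$

*Proof of Theorem 4(a).* Use the guard and the tree extractor with $t=3a2^k$. The maximum of $x^ae^{-xt}$ over $x\ge0$ is $(a/(et))^a$. By (5) and (6),
$$\Delta\le(t+1)\Big(\frac{8a}{et}\Big)^a\le(t+1)2^{-ka}\le L4^kn^{-k/6}\le n^{-k/7}.$$
A tree for $v_J$ evaluates $G$ and then the $k$ extractors in turn. Its depth is at most $3a+kt\le4^kL\le d$. Since $k\le\sqrt L/3$, it has at most $\sqrt n\,(L2^k)^{2k}\le n$ leaves, and $t\le n^{1/10}$. Lemma 11 applies. ∎

*Proof of Theorem 4(c).* Take $G\equiv1$ and the tree extractor with $t=\lceil L\rceil^2$. For $q\in[1/3,2/3]$, (5) gives $\Delta\le(t+1)e^{-t/3}\le n^{-k/7}$. The tree for $v_J$ has at most $t^{2k}\le n$ leaves. Lemma 11 applies. ∎

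**An Ensemble Extractor.** Let $\Lambda=\lceil L\rceil^4$. For an integer $1\le u\le L$, define on $\Lambda^{6u}$ players
$$\zeta_u(S)=\sum_{|j|\le\Lambda^3}(-1)^j\,\mathbb 1\big[S\cap\{1,\dots,j^{2u}\}=\emptyset\big].$$
The indicators that equal one are those with $|j|\le j^*$ for some $j^*\ge0$. So $\zeta_u=(-1)^{j^*}$ takes values $\pm1$. It is a signed sum of only $2\Lambda^3+1$ subcubes, however long they are.

**Lemma 12.** *If $\Lambda^{-4u}\le\ln\frac1{1-q}\le\Lambda^{-2u}$ and $n$ is large, then $|\mathbb E_q\zeta_u|\le2^{-L^2}$.*

*Proof.* Write $\ln\frac1{1-q}=\sigma^{-2u}$, so that $\sigma\in[\Lambda,\Lambda^2]$. With $g(z)=\exp(-(z/\sigma)^{2u})$,
$$\mathbb E_q\zeta_u=\sum_{|j|\le\Lambda^3}(-1)^jg(j).$$
Extending the sum to all integers changes it by at most $2\int_{\Lambda^3}^\infty e^{-x/\sigma}dx\le2\Lambda^2e^{-\Lambda}$.

Put $y=\sigma/(3u)\ge L^3/3$, and consider the strip $|\mathrm{Im}\,z|\le y$. If $|z|\le\sigma$, then $|g(z)|\le e$. If $|z|\ge\sigma$, the angle between $z$ and the real axis is at most $\arcsin\frac1{3u}\le\frac\pi{6u}$, so $\mathrm{Re}\,(z/\sigma)^{2u}\ge|z|/(2\sigma)$. In both cases,
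$$|g(z)|\le\exp\big(\tfrac32-|\mathrm{Re}\,z|/(2\sigma)\big).$$

The function $\pi g(z)/\sin(\pi z)$ has residue $(-1)^jg(j)$ at each integer $j$. On the boundary of the strip, $|\sin\pi z|\ge\sinh\pi y$. Integrating along that boundary gives
$$\Big|\sum_{j\in\mathbb Z}(-1)^jg(j)\Big|\le\frac{\int_{\mathbb R}|g(x+iy)|\,dx}{\sinh\pi y}\le\frac{18\Lambda^2}{\sinh(L^3)}.$$
The two bounds sum to at most $2^{-L^2}$ for large $n$. ∎

*Proof of Theorem 4(b).* Take $c\le1/6$. If $d<L^{28}$, part (a) already gives the result, so assume $d\ge L^{28}$.

Use the guard above. Let $\xi$ be the product of the following functions, placed on disjoint sets of players:

- the tree extractor of length $\Lambda^3$;
- $\zeta_u$ for each $u\in\{1,2,4,\dots\}$ with $\Lambda^{2u}\le2^{k+3}$;
- the same functions $\zeta_u$ with "present" and "absent" exchanged.

Under $\mu_q$, the mean of $\xi$ is the product of the means of its factors. We bound $\Delta$ in three cases.

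1. If $\bar q\le2^{-k-3}$, then (6) gives $\mathbb E_qG\le2^{-ka}$.
2. If $\bar q\ge\Lambda^{-2}/2$, then (5) gives $|\mathbb E_q\xi|\le2^{-L^2}$.
3. Otherwise, $\vartheta=\ln\frac1{1-\bar q}$ lies in $[2^{-k-3},\Lambda^{-2}]$. Let $u$ be the largest power of two with $\Lambda^{2u}\le1/\vartheta$. Both copies of $\zeta_u$ are factors of $\xi$, and Lemma 12 applies to one of them. So $|\mathbb E_q\xi|\le2^{-L^2}$.

Thus $\Delta\le2^{-ka}\le n^{-k/7}$.

It remains to bound the size. There are $O(\log L)$ factors, so $\xi$ is a signed sum of $2^{O(\log^2L)}$ subcubes on $t\le\Lambda^3+O(8^k\log L)$ players. Hence $v_J$ is a signed sum of $\sqrt n\,2^{O(k\log^2L)}$ subcubes. Each involves at most $3a+kt\le L^{14}8^k\le d$ players.

A signed subcube on $w$ players is a tree of depth $w$ with $w+1$ leaves. For small enough $c$, the bound $k\le cL/\log^2L$ keeps the total number of leaves at most $n$ and gives $t\le n^{1/10}$. Lemma 11 completes the proof. ∎
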